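# A short proof of Schack's bound on the length of a typical Huffman codeword

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a binary Huffman code for a finite source with at least two letters assign a codeword of length $l_i$ to the letter of probability $p_i$. Schack proved that the letters with $l_i>-\log p_i+m$ have total probability $P_m^+<2^{-c(m-2)+2}$, where $c\approx2.27$. We give a short proof of the stronger bound $P_m^+<2^{-c(m-2)}$, with the same $c$ and for every real $m$. The only results quoted are Kraft's theorem and the optimality of Huffman codes.

## Introduction

The length of a codeword can be read as a thermodynamic cost. By Landauer's principle [1], erasing one bit at temperature $T$ requires work of at least $k_BT\ln2$. Bennett [2] used this to explain why Maxwell's demon makes no profit: what it gains by observing a system is lost, on average, when it clears its memory. A demon that wishes to minimize the loss will store its observations in a Huffman code [3]. One would like to know whether its record of a state of probability $p_i$ then has length $l_i$ close to $-\log p_i$, as do the Shannon-Fano records considered by Zurek [4].

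For an individual state this can fail. Katona and Nemetz [5] showed that, for small $p_i$, the length $l_i$ can reach about $1.44$ times $-\log p_i$. Schack [6] proved that such states carry little weight: in a binary Huffman code for a finite source, a deviation of more than $m$ bits has probability exponentially small in $m$. Codewords that are too short are handled at once by the Kraft inequality, so the work lies in those that are too long. For these, Schack selects an extremal node of the code tree, counts the nodes on the level above it, and uses Gallager's sibling property [7] to find a heavy node nearer the root. To that node he applies a lemma derived from the bound of Katona and Nemetz. We know of no other proof of his theorem.

In this note we treat all the overlong codewords as one set, measured by its Kraft sum $K$. An exchange argument shows that any nonempty set of letters has probability less than $(4K)^\gamma$, where $\gamma\approx0.694$. Schack's theorem, improved by a factor of four, follows by a single substitution. The sibling property, the extremal node and the counting are not needed, and the bound of Katona and Nemetz is not assumed.

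Both ingredients have precedents. Lemma 1 is a variant of the *strong monotonicity* of Congero and Zeger [8], who compare sets whose Kraft sums are distinct powers of two by the same kind of exchange (see also [9]). The Fibonacci recursion in Lemma 2 is the classical way of bounding the length of a single codeword [5], [10]. Our contribution is to start that recursion from an arbitrary set of letters and to deduce the tail bound directly.

## Result

Fix a source with $N\geq2$ letters of probabilities $p_1,\dots,p_N$, and a binary Huffman code for it with codeword lengths $l_1,\dots,l_N$. Logarithms are to base 2, with $-\log0=\infty$, and $m$ is any real number. We write

$$
g=\frac{\sqrt5+1}{2},\qquad \gamma=\log g,\qquad c=\frac{\gamma}{1-\gamma}=(1-\log g)^{-1}-1\approx2.27 .
$$

We use two textbook facts [11, Ch. 5]. A Huffman code minimizes the average length $\sum p_il_i$ among binary prefix-free codes. By Kraft's theorem, positive integers $l'_1,\dots,l'_N$ are the lengths of a binary prefix-free code iff $\sum2^{-l'_i}\leq1$.

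*Definition:* The *probability* and the *Kraft sum* of a set $A$ of letters are

$$
P(A)=\sum_{i\in A}p_i,\qquad K(A)=\sum_{i\in A}2^{-l_i}.
$$

We identify each node of the code tree with the set of letters at or below it, and call its distance from the root its *level*. By construction, every non-terminal node of a Huffman tree has two children. Induction from the leaves therefore shows that a level-$j$ node has Kraft sum $2^{-j}$. In particular, the root has $P=K=1$.

*Theorem 1* [6]: The set $I_m^-=\{i\mid l_i<-\log p_i-m\}$ has probability $P_m^-<2^{-m}$.

*Proof:* We may assume that $I_m^-$ is nonempty. Its letters satisfy $p_i<2^{-m}2^{-l_i}$, and summing gives $P_m^-<2^{-m}K(I_m^-)\leq2^{-m}$. ∎

*Lemma 1:* If two sets of letters satisfy $K(B)\geq2K(A)$, then $P(B)\geq P(A)$.

*Proof:* Subtract 1 from the lengths in $A\setminus B$ and add 1 to those in $B\setminus A$. The new lengths have Kraft sum

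$$
1+K(A\setminus B)-\tfrac12K(B\setminus A)\;\leq\;1+K(A)-\tfrac12K(B)\;\leq\;1 .
$$

Since $N\geq2$, this forces them to be positive, so they are the lengths of a prefix-free code. The average length has changed by $P(B)-P(A)$, which is nonnegative by optimality. ∎

*Lemma 2:* Every nonempty set $A$ of letters satisfies $P(A)<(4K(A))^\gamma$.

*Proof:* Define the integer $d\geq0$ by $2^{-d-1}<K(A)\leq2^{-d}$. Since $g^{1-d}=(2^{1-d})^\gamma<(4K(A))^\gamma$, it suffices to show that $P(A)\leq g^{1-d}$. This is trivial for $d=0$, so let $d\geq1$.

Letters in $A$ have length at least $d$, so the tree contains a path of nodes $A_0,\dots,A_{d-1}$ from the root to level $d-1$. Append the set $A_d=A$. Then $K(A_j)\leq2^{-j}$ for all $j\leq d$, with equality for $j<d$, and Lemma 1 gives $P(A_{d-1})\geq P(A_d)$. For $0\leq j\leq d-2$, the sibling $B$ of $A_{j+1}$ has $K(B)=2^{-j-1}\geq2K(A_{j+2})$, so Lemma 1 also gives

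$$
P(A_j)=P(A_{j+1})+P(B)\geq P(A_{j+1})+P(A_{j+2}).
$$

The inequality $P(A_j)\geq g^{d-1-j}P(A)$ holds for $j=d$ and $j=d-1$. Because $g^2=g+1$, it passes to all smaller $j$. At the root it reads $1\geq g^{d-1}P(A)$. ∎

*Theorem 2:* The set $I_m^+=\{i\mid l_i>-\log p_i+m\}$ has probability $P_m^+<2^{-c(m-2)}$. In particular, $P_m^+<2^{-c(m-2)+2}$.

*Proof:* We may assume that $I_m^+$ is nonempty. Its letters satisfy $2^{-l_i}<2^{-m}p_i$, and summing gives $0<K(I_m^+)<2^{-m}P_m^+$. By Lemma 2,

$$
P_m^+<\left(2^{2-m}P_m^+\right)^\gamma .
$$

Hence $(P_m^+)^{1-\gamma}<2^{-\gamma(m-2)}$, which is the assertion. ∎

*Remark:* The standard Fibonacci source shows that the rate $c$ cannot be increased. Take probabilities proportional to $1,F_1,\dots,F_n$, where $F_1=F_2=1$ and $F_{k+2}=F_{k+1}+F_k$. Since $1+F_1+\dots+F_k=F_{k+2}$, Huffman's algorithm may, with a suitable resolution of ties, merge the letters one at a time in the order listed. The first letter then has length $n$ and probability $1/F_{n+2}>g^{-(n+1)}$. It thus lies in $I_m^+$ for $m=n-(n+1)\gamma$, and so

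$$
P_m^+>g^{-(n+1)}=2^{-c(m+1)} .
$$

These values of $m$ tend to infinity with $n$.

## Acknowledgements

The formulation of the problem, the notation $I_m^\pm$ and $P_m^\pm$, and Theorem 1 with its proof are taken from Schack [6].
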